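\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Del}{\Delta_{n,\epsilon}}
\newcommand{\ok}{^{\otimes k}}

\title{Robust estimation via weak quasi-gradients:\\ removing outliers is as easy as checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
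Much of robust statistics rests on one non-convex problem: delete an $\epsilon$ fraction of the data so that the rest satisfies a given family of moment inequalities. Efficient algorithms have been found one family at a time, from a tailored quasi-gradient or a tailored sum-of-squares proof of identifiability. They typically need $\epsilon$ to be small and lose constant factors.

We show that the problem reduces, in general, to \emph{checking}, that is, to finding an inequality that a given weighting of the data violates. For every corruption level $\epsilon<1$ and every slack $\delta>0$, our algorithm deletes only an $\epsilon$ fraction and meets all the inequalities up to $\delta$. The exponent of its polynomial running time depends on neither $\epsilon$ nor $\delta$. No convexity, identifiability, boundedness or condition number assumption is made. The one hypothesis is an $L^s$ bound, $s>1$, on the lower-order terms of the inequalities. It holds automatically for polynomial moment inequalities, and at $s=1$ the problem is NP-hard.

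Ordinary quasi-gradients provably cannot give this result. We construct ``weak quasi-gradients'', which point toward the clean distribution only with constant probability, and show that a constant number of them suffices. Consequently, every checkable moment family admits an efficient estimator that attains its modulus of continuity, an efficient list-decoder with at most $2/(1-\epsilon)$ candidates, and an efficient algorithm for decomposing mixtures. As an illustration, we list-decode a Gaussian with unknown mean and covariance from an $\alpha$ fraction of inliers in time $d^{O(1/\alpha^2)}$ with $2/\alpha$ candidates.
\end{abstract}

\section{Introduction and main results}

We consider estimation from points $X_1,\dots,X_n$, of which an unknown $\epsilon$ fraction were inserted by an adversary. When computation is free, one method handles a very wide range of such tasks. The minimum distance estimator \cite{DL88,ZJS19} takes a property that the clean points are known to have, and discards an $\epsilon$ fraction of the data so that the rest has it too.

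\begin{problem}[Minimum distance problem]\label{prob:md}
Let $\Del=\{q:\sum_i q_i=1,\ 0\le q_i\le \frac1{(1-\epsilon)n}\}$. Given that some $p\in\Del$ satisfies a family of moment inequalities, find $q\in\Del$ that satisfies them approximately.
\end{problem}

\begin{example}[Hypercontractivity]\label{ex:hyper}
In regression and covariance estimation one asks that
\[
\E_q[(v^\top X)^4]\le \kappa^2\,\E_q[(v^\top X)^2]^2\quad\text{for all }v\in\R^d,
\]
with a sum-of-squares certificate. Each of these infinitely many constraints cuts out the complement of a convex set. They have no common scale: the second moments of two solutions can differ by an arbitrary factor.
\end{example}

Zhu, Jiao and Steinhardt \cite{ZJS20} asked why problems of this kind keep turning out to be tractable. They showed that Example~\ref{ex:hyper} has arbitrarily bad stationary points. They also showed that a low-regret algorithm, fed with a suitable \emph{generalized quasi-gradient}, still gets within a constant factor of $\kappa^2$ when $\epsilon\lesssim\kappa^{-2}$. For each new problem, their recipe is to look for a new quasi-gradient. The sum-of-squares method \cite{HL18,KSS18} also needs a new ingredient each time, namely a low-degree proof of identifiability.

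These ingredients become hard to find as $\epsilon$ grows. Even for the mean, the optimal order of error near $\epsilon=1/2$ was left open in \cite{ZJS20}, and was obtained through a dedicated identifiability proof \cite{CSS24}. Estimating a Gaussian covariance when $\epsilon>1/2$ required a multi-stage rounding scheme \cite{IK22}.

We show that the only problem-specific ingredient needed is the ability to check the inequalities.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:informal}
Consider any family of moment inequalities for which one can efficiently find a violated member. For all fixed $\epsilon\in[0,1)$ and $\delta>0$, Problem~\ref{prob:md} can be solved up to relative slack $\delta$ in randomized polynomial time. The exponent does not depend on $\epsilon$ or $\delta$.
\end{theorem}

By a moment inequality we mean a bound on one expectation by a polynomial in other expectations. For a nonnegative measure $r$ on $[n]$, write $r(f)=\sum_i r_if(i)$. For $b:[n]^k\to\R$, write $\|b\|_r=r\ok(|b|^s)^{1/s}$.

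\begin{definition}[Tests and checkers]\label{def:checker}
Fix an integer $k\ge1$ and reals $s\in(1,2]$, $K\ge1$, $\delta\in(0,1)$. A \emph{test} is a pair of functions $a:[n]\to[0,\infty)$ and $b:[n]^k\to\R$. For distributions $p,q$ on $[n]$, we say that
\begin{align*}
p\text{ \emph{satisfies} }(a,b)&\quad\text{if}\quad p(a)\le p\ok(b)\ \text{ and }\ \|b\|_p\le K\,p\ok(b),\\
q\text{ \emph{violates} }(a,b)&\quad\text{if}\quad q(a)>0,\ \ q\ok(b)\le(1-\delta)\,q(a)\ \text{ and }\ \|b\|_q\le K\,q(a).
\end{align*}
A \emph{checker} takes a distribution $q$ and either accepts it or returns a test that $q$ violates. A distribution is \emph{good} if it satisfies every test that the checker can return.
\end{definition}

Good distributions are always accepted. In Example~\ref{ex:hyper}, a direction $v$ gives the test $a(i)=(v^\top X_i)^4$, $b(i,j)=\kappa^2(v^\top X_i)^2(v^\top X_j)^2$, with $k=s=2$ and $K=\kappa^2$. The two norm bounds say that $b$ is of lower order than $a$. We show in Section~\ref{sec:tests} that they hold automatically for every polynomial moment inequality. Nothing else is assumed: the tests may be unbounded and infinite in number, and the checker may be any algorithm.

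\subsection{Constructing weak quasi-gradients}

A generalized quasi-gradient at $q$ is, in essence, a function $g$ with $q(g)>p(g)$ for every good $p$. No such function exists when $q$ is a mixture of good distributions, and such mixtures can be far from good. This rules out approximation ratios near $1$ and large $\epsilon$ (Section~\ref{sec:local}). We therefore ask for less.

\begin{definition}[Weak quasi-gradient]
A random function $g:[n]\to[0,1]$ is a \emph{$(\beta,\rho)$-weak quasi-gradient} at $q$ if, for every good $p\in\Del$,
\[
\Pr[\,q(g)-p(g)\ge\beta\,]\ge\rho .
\]
\end{definition}

To construct one, we run the usual descent along the functions $a$ until it has removed a small constant amount of mass. Either this run was correct on average, or the clean distribution $p$ has a large average value of the functions $a$. In the second case, $p$ also has a large value of the \emph{average} $B$ of the kernels $b$. The $L^s$ bound survives averaging, so a level set of $B$ distinguishes $p\ok$ from $q\ok$. Freezing all but one argument of $B$ at random data points then gives a weak quasi-gradient (Theorem~\ref{thm:witness}). The level is drawn from the data, so the unknown scale of $p$ never has to be guessed.

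\subsection{Efficient algorithms from weak quasi-gradients}

Every $p\in\Del$ is within Kullback--Leibler divergence $\log\frac1{1-\epsilon}$ of the uniform distribution. Hence only a constant number of successful steps along bounded functions can occur, and with constant probability all of our guesses succeed. We apply this to both algorithms of \cite{ZJS20}. The explicit low-regret version keeps the deletion budget exact (Theorem~\ref{thm:main}). The filter version calls the checker only $O(n)$ times, and handles several coupled distributions at once (Theorem~\ref{thm:filter}).

\paragraph{Concrete algorithmic results.}
We obtain the following.
\begin{enumerate}
\item An approximation scheme for Problem~\ref{prob:md} under any finite system of certifiable polynomial moment inequalities (Corollary~\ref{cor:ptas}). For hypercontractivity, it replaces a constant factor for $\epsilon\lesssim\kappa^{-2}$ by $1+\delta$ for all $\epsilon<1$.
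\item Estimation at the modulus of continuity, and list-decoding with at most $2/(1-\epsilon)$ candidates, for every checkable family and every pseudometric loss (Corollary~\ref{cor:modulus}). The modulus may be bounded by any argument, constructive or not.
\item Decomposition of a contaminated mixture into components that each pass the check, with no separation assumption (Theorem~\ref{thm:filter}).
\item List-decoding of an arbitrary Gaussian from an $\alpha$ fraction of inliers, in time $d^{O(1/\alpha^2)}$ and with $2/\alpha$ candidates (Theorem~\ref{thm:gauss}).
\end{enumerate}
Section~\ref{sec:limits} shows that the hypothesis $s>1$ and a superpolynomial dependence on $1/\delta$ are both necessary. Appendix~\ref{app:lit} discusses earlier work and the ideas we borrow.

\subsection{Notation and discussion on the corruption model}

We write $\alpha=1-\epsilon$ and assume that $n_0=\alpha n$ is an integer. The mean and covariance of $q$ are $\mu_q$ and $\Sigma_q$. Inequalities between measures are coordinatewise, and $|r|$ is the total mass of $r$. The \emph{overlap} of $p$ and $q$ is $|\min(p,q)|=1-\TV(p,q)$.

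As in \cite{ZJS20}, the clean points form a set $S$ of size $n_0$ with empirical distribution $p_S\in\Del$, and the other points are arbitrary. An adversary who also removes clean points is covered whenever the surviving ones still satisfy the inequalities, possibly with adjusted constants. We count real arithmetic operations and treat semidefinite programs as solvable in polynomial time.

\section{Moment conditions as tests}\label{sec:tests}

Let $D$ be even. Let $M_j(v)=\E_q[(v^\top(X-\mu_q))^j]$, or let all $M_j$ be the corresponding uncentered moments. A \emph{polynomial moment inequality} is a condition
\begin{equation}\label{eq:moment}
M_D(v)\le\Phi\big(M_1(v),\dots,M_{D-1}(v),\|v\|^2\big)\quad\text{for all }v\in\R^d,
\end{equation}
where $\Phi$ is any polynomial whose monomials all have degree $D$ in $v$. Its coefficients may have either sign. Put $W(v)=\|v\|^D$ if $\Phi$ involves $\|v\|^2$, and $W(v)=0$ otherwise. We say that $q$ satisfies \eqref{eq:moment} \emph{certifiably with slack $\delta$} if $\Phi-(1-\delta)M_D+\delta W$ is a sum of squares in $v$.

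\begin{theorem}[Polynomial moment inequalities are checkable]\label{thm:checkable}
For every inequality \eqref{eq:moment} and $\delta\in(0,1)$ there is a checker with $k=D$, $s=D/(D-1)$ and $K=K(D,\Phi)$ that accepts exactly the distributions satisfying \eqref{eq:moment} certifiably with slack $\delta$. Every distribution that satisfies it certifiably with slack $0$ is good. A call takes time $n\,d^{O(D)}$.
\end{theorem}

We defer the proof to Appendix~\ref{app:tests}. The choices $\Phi=\|v\|^D$ and $\Phi=\kappa^2M_2^2$ give bounded moments and hypercontractivity. Sums of squares are not essential. The same proof turns any method for finding a direction $v$ that violates \eqref{eq:moment} by this slack into a checker.

Checkers can be combined by running them in sequence, using the largest $k,K$ and the smallest $s,\delta$ among them. A later checker may assume that the earlier ones accepted. The conditions also need not be polynomial.

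\begin{example}[Lipschitz conditions]
Consider a condition $q(a)\le\Phi(q(f))$, where $a\ge1$, $f:[n]\to[0,1]^J$, and $\Phi\ge0$ is $\Lambda$-Lipschitz. This includes arbitrary shape constraints on the histogram of a projection. Suppose $\Phi(u)\le(1-2\delta)q(a)$ for $u=q(f)$, and set
\[
b(i,j)=\Phi(u)+\delta+\tfrac{\Lambda^2}{4\delta}\langle f(i)-u,\,f(j)-u\rangle .
\]
Then $q^{\otimes2}(b)\le(1-\delta)q(a)$, while $p^{\otimes2}(b)\ge\Phi(u)+\Lambda\|p(f)-u\|\ge\Phi(p(f))$ for all $p$. Thus $q$ violates $(a,b)$, and every $p$ obeying the condition satisfies it, with $K=2+\Lambda^2J/\delta$.
\end{example}

\section{From generalized quasi-gradient to weak quasi-gradient}

\subsection{Generalized quasi-gradients work only locally}\label{sec:local}

Suppose that $p$ satisfies $(a,b)$ and $q$ violates it, and put $\theta=K(k\,\TV(p,q))^{1-1/s}$. H\"older's inequality, applied to the positive and negative parts of $p\ok-q\ok$, gives $p\ok(b)-q\ok(b)\le\theta\,(p\ok(b)+q(a))$. Hence $p(a)<q(a)$ whenever $\theta<\delta/2$. So for small $\epsilon$, the function $a$ is a valid descent direction in every checkable problem. This accounts for the choices $(v^\top(X-\mu_q))^2$ and $(v^\top X)^4$ in \cite{ZJS20}.

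Beyond this regime there is an obstruction. In \cite{ZJS20}, $g$ is a generalized quasi-gradient for an objective $F$ with ratio $C$ if $q(g)\le p(g)$ implies $F(q)\le C\,F(p)$. At $q=(p+p')/2$, the premise holds for one of $p,p'$, whatever $g$ is.

Let $\epsilon<1/2$. Take data with mass $1-2\epsilon$ at $0$ and mass $\epsilon$ at each of two other points, and let $p,p'$ each delete one of those two. With the points $\pm1$, we get $C\ge(1-\epsilon)/(1-2\epsilon)$ for the variance. With the points $1$ and $x\to\infty$, we get $C\ge2$ for hypercontractivity.

\subsection{Weak quasi-gradients work globally}

For the rest of the paper, set
\begin{equation}\label{eq:constants}
L=\Big(\frac{32K^s}{\delta}\Big)^{1/(s-1)},\qquad
\gamma=\frac{\delta}{8L},\qquad
\tau=\frac{\alpha\gamma}{8k},\qquad
\rho=\frac{\alpha^{k-1}\gamma^2}{8k^2}.
\end{equation}
Then $2k\tau\le\delta/(32L)=(\delta/32K)^{s/(s-1)}$.

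Given a distribution $q$ and a kernel $B:[n]^k\to\R$, we define a random function $\mathsf{Guess}(q,B)$. Draw $y\sim q\ok$ and a uniform $j\in[k]$. Draw $x_1,\dots,x_{j-1}$ uniformly from $[n]$ and $x_{j+1},\dots,x_k$ from $q$, all independently. Return
\[
g(i)=\mathbf 1\{B(x_1,\dots,x_{j-1},i,x_{j+1},\dots,x_k)\le B(y)\}.
\]
The next theorem says that if a short run of descent steps is wrong on average, then $\mathsf{Guess}$ is right with constant probability.

\begin{theorem}[Failed descent yields a weak quasi-gradient]\label{thm:witness}
Let $q,q^{(1)},\dots,q^{(N)}$ be distributions that all dominate a nonnegative measure $r$ with $|r|\ge1-2\tau$. Suppose that $q^{(t)}$ violates a test $(a_t,b_t)$, scaled so that $q^{(t)}(a_t)=1$. For a probability vector $\lambda$, let $A=\sum_t\lambda_ta_t$ and $B=\sum_t\lambda_tb_t$. If $p\in\Del$ satisfies all of these tests and $p(A)>1-\delta/2$, then $g=\mathsf{Guess}(q,B)$ obeys
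\[
\Pr\big[\,q(g)-p(g)\ge 2\tau\,\big]\ge\rho .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: $B$ is large under $p$ and small under $r$.}
Let $R=p\ok(B)$. Averaging the conditions that $p$ satisfies, and using Minkowski's inequality, we get
\[
R\ge p(A)>1-\delta/2,\qquad \|B\|_p\le KR.
\]
The measure $(q^{(t)})\ok-r\ok$ is nonnegative, is dominated by $(q^{(t)})\ok$, and has mass at most $2k\tau$. By H\"older's inequality,
\[
r\ok(b_t)\le1-\delta+K(2k\tau)^{1-1/s}\le1-\delta+\delta/32 .
\]
Also $\|b_t\|_r\le K$. Hence $r\ok(B)\le1-\delta+\delta/32$ and $\|B\|_r\le K$.

\emph{Step 2: a level set of $B$ separates $p\ok$ from $q\ok$.}
Let $R'=\max(R,1)$, and let $\bar B$ be $B$ clipped to $[-LR',LR']$. We have $|B-\bar B|\le|B|^s/(LR')^{s-1}$. So clipping changes each of $p\ok(B)$ and $r\ok(B)$ by at most $K^sR'/L^{s-1}=\delta R'/32$. Moreover, $q\ok(\bar B)-r\ok(\bar B)\le2k\tau LR'\le\delta R'/32$. Therefore
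\[
p\ok(\bar B)-q\ok(\bar B)\ \ge\ R-1+\delta-\delta R'/8\ \ge\ \delta R'/4 .
\]
The last step uses $R-1+\delta\ge\delta/2$ when $R\le1$, and $R-1+\delta\ge\delta R$ when $R>1$.

Let $F_p$ and $F_q$ be the distribution functions of $B$ under $p\ok$ and $q\ok$. The left side above equals $\int_{-LR'}^{LR'}(F_q(u)-F_p(u))\,du$. So some $u$ has $F_q(u)-F_p(u)\ge\gamma$.

\emph{Step 3: the random level is good enough.}
We may write $B(y)=\min\{w:F_q(w)\ge V\}$ with $V$ uniform on $(0,1)$. With probability $\gamma/2$ we have $V\in(F_q(u)-\gamma/2,\,F_q(u)]$. In that event $B(y)\le u$ and $F_q(B(y))\ge F_q(u)-\gamma/2$. The kernel $h=\mathbf 1\{B\le B(y)\}$ then has $q\ok(h)-p\ok(h)\ge\gamma/2$.

\emph{Step 4: passing to one variable.}
Let $Z_j=(q-p)\big(h(x_1,\dots,x_{j-1},\cdot,x_{j+1},\dots,x_k)\big)$, so $Z_j\le1$. Suppose first that $x_1,\dots,x_{j-1}$ are drawn from $p$ and the remaining arguments from $q$. Then $\sum_j\E Z_j$ telescopes to $q\ok(h)-p\ok(h)$. So some $j$ has $\E Z_j\ge\gamma/2k$, and hence $\Pr[Z_j\ge\gamma/4k]\ge\gamma/4k$.

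The uniform distribution dominates $\alpha p$. Drawing $x_1,\dots,x_{j-1}$ uniformly therefore costs at most a factor $\alpha^{k-1}$ in this probability. Altogether, $q(g)-p(g)\ge\gamma/4k\ge2\tau$ with probability at least $\frac\gamma2\cdot\frac1k\cdot\frac{\gamma}{4k}\cdot\alpha^{k-1}=\rho$.
\end{proof}

\section{Designing descent algorithms}

Let $w$ be a positive vector. Its KL projection onto $\Del$ is $\Pi(w)_i=\min(1/n_0,\,cw_i)$, where $c$ makes the entries sum to one. If $w\le q$ for some $q\in\Del$, we may take $c\ge1$, so that $\Pi(w)\ge w$. We use the standard one-step regret bound \cite{AHK12}.

\begin{lemma}\label{lem:step}
Let $p\in\Del$, let $q$ be a distribution with positive entries, and let $g\ge0$. If $q'$ is either the normalization of $qe^{-g}$ or $\Pi(qe^{-g})$, then
\[
\KL(p\|q')\le\KL(p\|q)+p(g)-q(g)+q(g^2)/2 .
\]
\end{lemma}
\begin{proof}
Normalizing changes the divergence by $p(g)+\log q(e^{-g})$, and $\log q(e^{-g})\le-q(g)+q(g^2)/2$. Projecting onto a convex set that contains $p$ does not increase the divergence.
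\end{proof}

\subsection{The explicit low-regret algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\epsilon\in[0,1)$, and let a checker with parameters $k,s,K,\delta$ be given. There is a randomized algorithm that returns at most $C$ accepted distributions in $\Del$, with the following guarantee. For every good $p\in\Del$, with probability at least $0.99$, some returned distribution has overlap at least $\alpha/4$ with $p$. In particular, if a good $p\in\Del$ exists, the algorithm finds an accepted $q\in\Del$ with probability at least $0.99$.

The algorithm makes $Cn^3$ calls to the checker, and $C\cdot\mathrm{poly}(n)$ other operations and evaluations of tests. Here $\log C=(2kK/\alpha\delta)^{O(1/(s-1))}$.
\end{theorem}

Tests can be arbitrarily large on points of tiny weight, so we round before calling the checker. Let $\zeta=\tau/n^3$.

\begin{lemma}[Rounding]\label{lem:round}
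From $q\in\Del$ one can compute $\hat q\in\Del$ with support $\{i:q_i\ge\zeta\}$, such that $q_i\le\hat q_i\le(1+\tau)q_i$ on this support.
\end{lemma}
\begin{proof}
The $n_0-1$ largest entries of $q$ sum to at most $1-1/n_0$. So each of the $n_0$ largest entries is at least $1/n^2$. Their total room below the cap $1/n_0$ equals the total mass of all the other entries. We can therefore move the mass of the entries smaller than $\zeta$ onto the $n_0$ largest without exceeding the cap. The mass moved is at most $n\zeta=\tau/n^2$.
\end{proof}

\paragraph{Algorithm 1.}
Let $N=\lceil1/\zeta\rceil$, $\eta=\tau/N$ and $T=\lfloor\tau^{-2}\log(1/\alpha)\rfloor+1$. Start with $q$ uniform, and perform at most $T$ rounds of the following.
\begin{enumerate}
\item Set $q^{(1)}=q$. For $t=1,\dots,N$:
\begin{enumerate}
\item Call the checker on $\hat q^{(t)}$. If it accepts, output $\hat q^{(t)}$ and stop.
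\item Otherwise scale the returned test $(a_t,b_t)$ so that $\hat q^{(t)}(a_t)=1$. Let $g_t$ equal $a_t$ on the support of $\hat q^{(t)}$, and $0$ elsewhere.
\item Set $q^{(t+1)}=\Pi(q^{(t)}e^{-\eta g_t})$.
\end{enumerate}
\item Flip a fair coin. On heads, set $q\leftarrow q^{(N+1)}$. On tails, draw $g=\mathsf{Guess}(q,\frac1N\sum_tb_t)$ and set $q\leftarrow\Pi(qe^{-\tau g})$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every output is an accepted member of $\Del$. Fix a good $p\in\Del$, and consider a round that starts at $q$. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:gt}
g_t\le1/\zeta,\qquad 1-\tau\le q^{(t)}(g_t)\le1 .
\end{equation}

\emph{The iterates of a round share most of their mass.}
We have $q^{(t+1)}\ge q^{(t)}e^{-\eta g_t}\ge q^{(t)}-\eta\,q^{(t)}g_t$ coordinatewise. So every iterate of the round dominates $q-u$, where $u_i=\eta\sum_tq_i^{(t)}g_t(i)$ and $|u|\le\tau$. Let $r$ agree with $q-u$ on the entries that are at least $\zeta$, and vanish elsewhere. Then $|r|\ge1-\tau-n\zeta\ge1-2\tau$. Moreover, $r$ is dominated by $q$ and by every $\hat q^{(t)}$.

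\emph{A round without output makes progress with probability at least $\rho/2$.}
Let $A=\frac1N\sum_ta_t$, and suppose first that $p(A)\le1-\delta/2$. We have $\eta g_t\le\tau$ and $g_t\le a_t$. By Lemma~\ref{lem:step} and \eqref{eq:gt}, step $t$ changes the divergence from $p$ by at most $\eta(p(a_t)-1+2\tau)$. So on heads, $\KL(p\|q)$ changes by at most $\tau(-\delta/2+2\tau)\le-\tau^2$.

Suppose instead that $p(A)>1-\delta/2$. Then Theorem~\ref{thm:witness} applies to $q,\hat q^{(1)},\dots,\hat q^{(N)}$. On tails, with probability at least $\rho$ we have $q(g)-p(g)\ge2\tau$. Lemma~\ref{lem:step} then shows that $\KL(p\|q)$ changes by at most $-2\tau^2+\tau^2/2\le-\tau^2$.

\emph{Termination.}
With probability at least $(\rho/2)^T$, every round performed either produces an output or lowers $\KL(p\|q)$ by at least $\tau^2$. The divergence starts at no more than $\log(1/\alpha)$ and is never negative. So in this event some round produces an output $\hat q^{(t)}$, and that round starts from a $q$ with $\KL(p\|q)\le\log(1/\alpha)$.

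The overlap of $p$ and $q$ is at least $\frac12e^{-\KL(p\|q)}\ge\alpha/2$ \cite[Lemma 2.6]{Tsy09}. Since $q$ and $\hat q^{(t)}$ both dominate $r$, we have $\TV(q,\hat q^{(t)})\le2\tau\le\alpha/4$. So the output has overlap at least $\alpha/4$ with $p$.

Finally, run Algorithm 1 independently $\lceil5(2/\rho)^T\rceil$ times and return all outputs. The bound on $C$ follows from \eqref{eq:constants}.
\end{proof}

Combining this with Theorem~\ref{thm:checkable} gives the following.

\begin{corollary}[Approximation scheme]\label{cor:ptas}
Fix a finite system of inequalities \eqref{eq:moment} of degree at most $D$, and fix $\epsilon<1$ and $\delta>0$. Suppose that some $p\in\Del$ satisfies the system certifiably with slack $0$. Then, with probability $0.99$, one can find $q\in\Del$ that satisfies it certifiably with slack $\delta$. The running time is $C\cdot\mathrm{poly}(n,d^D)$, where only $C$ depends on $\epsilon$, $\delta$ and the system.
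\end{corollary}

\subsection{The filter algorithm and mixtures}

If we give up an additive $\delta$ in the deletion budget, we can use far fewer calls and impose arbitrary linear side constraints.

\begin{theorem}[Coupled distributions]\label{thm:filter}
Let $\ell$ checkers be given, together with a polytope $\mathcal K$ of $\ell$-tuples of distributions on $[n]$, described by $\mathrm{poly}(n)$ linear constraints. Suppose that $(p_1,\dots,p_\ell)\in\mathcal K$, where each $p_j\in\Del$ is good for the $j$th checker. Then, with probability $0.99$, one can find $q_1,\dots,q_\ell$, each accepted by its checker, with
\[
\min_{(p_1',\dots,p_\ell')\in\mathcal K}\ \sum_j\TV(q_j,p_j')\le\delta .
\]
This takes $Cn$ calls and $C\cdot\mathrm{poly}(n)$ other operations, where $\log C=(2\ell kK/\alpha\delta)^{O(1/(s-1))}$.
\end{theorem}

We defer the proof to Appendix~\ref{app:filter}. For example, suppose that the data consist of $\epsilon_0n$ outliers and $\ell$ good clusters in given proportions $w_1,\dots,w_\ell$. Take $\mathcal K=\{\sum_jw_jq_j\in\Delta_{n,\epsilon_0}\}$ and $\alpha=(1-\epsilon_0)\min_jw_j$. The theorem then writes an $\epsilon_0$-deletion of the data, up to total variation $\delta$, as a mixture of $\ell$ accepted components. The clusters may overlap and may have unrelated covariances.

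\subsection{Application to estimation at the modulus of continuity}

Let $\mathrm{dist}$ be any pseudometric on distributions, such as a norm of the difference of their means. The modulus of continuity of the accepted family is
\[
\omega(\eta)=\sup\{\mathrm{dist}(q,q'):\ q,q'\text{ accepted},\ \TV(q,q')\le\eta\}.
\]

\begin{corollary}\label{cor:modulus}
Suppose that $p_S$ is good. In the running time of Theorem~\ref{thm:main}, and with probability $0.99$, one can find
\begin{enumerate}
\item for $\epsilon<1/2$, a distribution $q$ with $\mathrm{dist}(q,p_S)\le\omega(\epsilon/(1-\epsilon))$;
\item for any $\epsilon<1$, a list of at most $2/\alpha$ distributions, one of which has $\mathrm{dist}(q,p_S)\le2\omega(1-\alpha/4)$.
\end{enumerate}
The algorithm does not depend on $\mathrm{dist}$.
\end{corollary}

\begin{proof}
The coordinatewise maximum of any members of $\Del$ has mass at most $1/\alpha$. For two members this says $\TV\le\epsilon/(1-\epsilon)$, which gives the first claim.

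For the second, keep a maximal subset of the outputs whose pairwise overlaps are below $\alpha/4$. Suppose it had $J=\lceil2/\alpha\rceil$ members. Their maximum would have mass at least $J-\binom J2\alpha/4\ge3J/4>1/\alpha$, which is impossible. Some output has overlap at least $\alpha/4$ with $p_S$. By maximality, it also has overlap at least $\alpha/4$ with a member that we kept.
\end{proof}

Two distributions at distance $\epsilon/(1-\epsilon)$ have a common $\epsilon$-contamination. So no estimator beats half the modulus of the good family \cite{DL88}. Up to this factor of two and the gap between good and accepted, efficiency therefore has no statistical price.

For instance, let $p$ and $q$ satisfy Example~\ref{ex:hyper} with $\TV(p,q)\le\eta$. For $z=v^\top X$, Cauchy--Schwarz gives $q(z^2)\le p(z^2)+\kappa\sqrt\eta\,q(z^2)$, and symmetrically. Taking $\delta$ small, we can thus efficiently estimate $\E[XX^\top]$ to within a dimension-free factor for every $\epsilon<1/(1+\kappa^2)$. The distributions with mass $1-\kappa^{-2}$ at $0$ and mass $\kappa^{-2}$ at an arbitrary point show that no estimator can go further.

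\subsection{Application to list-decoding a Gaussian}

We now illustrate the use of a non-constructive identifiability argument.

\begin{theorem}\label{thm:gauss}
Fix $\alpha\in(0,1]$. Suppose that $\alpha n\ge C_\alpha d^{O(1/\alpha^2)}$ of the points are independent samples from $N(\mu,\Sigma)$, where $\Sigma$ may be singular, and that the other points are arbitrary. In time $C_\alpha\,\mathrm{poly}(n)\,d^{O(1/\alpha^2)}$ one can output at most $2/\alpha$ pairs $(\hat\mu,\hat\Sigma)$. With probability at least $0.9$, one of them satisfies, for $\Gamma=(2/\alpha)^{O(1)}$,
\begin{equation}\label{eq:close}
\Gamma^{-1}\Sigma\preceq\hat\Sigma\preceq\Gamma\Sigma,\qquad
(\hat\mu-\mu)(\hat\mu-\mu)^\top\preceq\Gamma\Sigma,\qquad
\|\Sigma^{\dagger/2}(\hat\Sigma-\Sigma)\Sigma^{\dagger/2}\|_F\le\Gamma .
\end{equation}
\end{theorem}

We defer the proof to Appendix~\ref{app:gauss}. Ivkov and Kothari \cite{IK22} obtain such a guarantee in time $d^{\mathrm{poly}(1/\alpha)}$ with $2^{\mathrm{poly}(1/\alpha)}$ candidates. Their model is harsher than ours, since their adversary also selects the inliers. The first condition in \eqref{eq:close} recovers the range of $\Sigma$ exactly. The theorem therefore includes noiseless list-decodable regression and subspace recovery, for which the algorithms of \cite{KKK19,RY20,BK21} have exponent of order $1/\alpha^4$.

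\subsection{Necessity of the assumptions}\label{sec:limits}

\begin{proposition}
Let $\epsilon=1/2$, and consider the task of finding an accepted $q\in\Del$ when a good $p\in\Del$ exists.
\begin{enumerate}
\item If $s=1$ is allowed, the task is NP-hard, even with $k=K=2$ and $\delta=1/2$.
\item With $k=s=2$ and $K=1$, it has no $\mathrm{poly}(n,1/\delta)$-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.
\item Any algorithm needs $\Omega(n/\log n)$ calls to the checker.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $E$ be the set of ordered adjacent pairs of a graph on $[n]$. Deciding whether there is an independent set of size $n/2$ is NP-hard. For both checkers below, the uniform distribution on such a set is good.

For (1), accept if $q^{\otimes2}(E)=0$, and otherwise return $a=1$, $b=1-\mathbf 1_E/q^{\otimes2}(E)$. The support of an accepted $q\in\Del$ is an independent set of size at least $n/2$.

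For (2), let $\delta=n^{-4}$. Accept if $q^{\otimes2}(E)<\delta$, and otherwise return $a=1$, $b=1-\mathbf 1_E$. The $n/2$ largest entries of an accepted $q\in\Del$ are each at least $n^{-2}$, so they form an independent set.

For (3), let $S$ be a random set of size $n/2$. Return the test $(\mathbf 1_{\{i\}},0)$ for the first $i\notin S$ with $q_i>0$, and accept if there is none. The algorithm must identify $S$, and each call has at most $n+1$ possible answers.
\end{proof}

\section{Conclusion}

The minimum distance problem is tractable for a reason shared by all moment conditions. The top-order moment enters linearly, and low-regret descent handles it. All the non-convexity lies in lower-order terms, which can mislead the descent only a constant number of times, and each of those times the correction can be guessed. Designing a robust estimator thus splits into two independent tasks: checking the condition, and bounding its modulus by any means.

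Three limitations remain. First, our constants are exponential in $1/\delta$ and $1/\alpha$, and we have not optimized them. Second, the theorem concerns inequalities that hold for \emph{all} members of a family. It does not directly cover conditions that assert the \emph{existence} of a high-dimensional parameter, such as the bounded noise condition for regression in \cite{ZJS20}. Third, we only delete mass. It would be interesting to know when one can also efficiently restore mass that the adversary has removed.

\begin{thebibliography}{99}\small
\bibitem{Akh65} N.~I. Akhiezer. \emph{The Classical Moment Problem}. Oliver \& Boyd, 1965.
\bibitem{AHK12} S.~Arora, E.~Hazan, S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 2012.
\bibitem{AKK95} S.~Arora, D.~Karger, M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC 1995.
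\bibitem{BK21} A.~Bakshi, P.~Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA 2021.
\bibitem{BPS09} S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online learning. COLT 2009.
\bibitem{CSV17} M.~Charikar, J.~Steinhardt, G.~Valiant. Learning from untrusted data. STOC 2017.
\bibitem{CSS24} H.~Chen, D.~N. Sridharan, D.~Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305.
\bibitem{CDGS20} Y.~Cheng, I.~Diakonikolas, R.~Ge, M.~Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. ICML 2020.
\bibitem{DKK16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, A.~Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
\bibitem{DL88} D.~Donoho, R.~Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.}, 1988.
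\bibitem{FK99} A.~Frieze, R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{HR10} M.~Hardt, G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem{HL18} S.~Hopkins, J.~Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
\bibitem{HL19} S.~Hopkins, J.~Li. How hard is robust mean estimation? COLT 2019.
\bibitem{HLZ20} S.~Hopkins, J.~Li, F.~Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. NeurIPS 2020.
\bibitem{HT26} S.~Hopkins, S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
\bibitem{Hur91} A.~Hurwitz. \"Uber den Vergleich des arithmetischen und des geometrischen Mittels. \emph{J. Reine Angew. Math.}, 1891.
\bibitem{IK22} M.~Ivkov, P.~Kothari. List-decodable covariance estimation. STOC 2022.
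\bibitem{KKK19} S.~Karmalkar, A.~Klivans, P.~Kothari. List-decodable linear regression. NeurIPS 2019.
\bibitem{KSS18} P.~Kothari, J.~Steinhardt, D.~Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
\bibitem{ORT26} R.~Oliveira, Z.~Rico, P.~Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.
\bibitem{RY20} P.~Raghavendra, M.~Yau. List decodable learning via sum of squares. SODA 2020.
\bibitem{Sto26} A.~Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.
\bibitem{TTV09} L.~Trevisan, M.~Tulsiani, S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
\bibitem{Tsy09} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{ZJS19} B.~Zhu, J.~Jiao, J.~Steinhardt. Generalized resilience and robust statistics. \emph{Ann. Statist.}, 2022.
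\bibitem{ZJS20} B.~Zhu, J.~Jiao, J.~Steinhardt. Robust estimation via generalized quasi-gradients. arXiv:2005.14073.
\end{thebibliography}

\appendix

\section{Connections with earlier literature}\label{app:lit}

Filtering is due to \cite{DKK16}. Its low-regret interpretation was developed in \cite{ZJS20,HLZ20}, and the inner loops of our two algorithms are adapted from \cite{ZJS20}. The landscape of mean estimation is also studied in \cite{CDGS20,ORT26}. Our model of list-decoding is that of \cite{CSV17}. Checking itself can be hard without certificates \cite{HL19}. Progress on certification, such as \cite{HT26,Sto26}, is complementary to our work, since it enlarges the class of checkable conditions.

We borrow three ideas from outside robust statistics. The fact that a dense distribution is reached after a bounded number of multiplicative updates underlies dense model theorems \cite{TTV09}, and a similar count underlies private multiplicative weights \cite{HR10}. Guessing the few mistakes of an online learner appears in \cite{BPS09}. Linearizing a dense polynomial by sampling points of the unknown solution is the basis of approximation schemes for dense instances \cite{AKK95,FK99}. Step 4 of Theorem~\ref{thm:witness} is a hybrid-argument version of it.

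All three ideas require bounded functions. In Problem~\ref{prob:md}, a single outlier can violate a constraint, and the number of descent steps must grow with $n$. What Theorem~\ref{thm:witness} adds is a way to compress an arbitrarily long run of unbounded tests, of unknown scales, into one bounded guess.

\section{Proof for Section~\ref{sec:tests}}\label{app:tests}

\begin{proof}[Proof of Theorem~\ref{thm:checkable}]
Sums of squares of degree $D$ form a closed cone. Suppose that $\Phi-(1-\delta)M_D+\delta W$, evaluated at $q$, lies outside it. Then semidefinite duality gives a linear functional $\pE$ on forms of degree $D$ that is nonnegative on squares and satisfies
\begin{equation}\label{eq:dual}
\pE[\Phi-M_D]<-\delta\,\pE[M_D+W].
\end{equation}

\emph{The test.}
Let $z_i=X_i-\mu_q$, or $z_i=X_i$ in the uncentered case. For any distribution $r$, let $m_j(v)=\sum_ir_i(v^\top z_i)^j$. Expanding the moments $M_j$ of $r$ in terms of the $m_j$ gives
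\[
\Phi-M_D=\Psi(m_1,\dots,m_{D-1},\|v\|^2)-m_D,
\]
where the polynomial $\Psi$ depends only on $D$ and $\Phi$. Let $\nu=\pE W\ge0$ and $a(i)=\pE(v^\top z_i)^D+\nu$. Let $b$ be $\nu$ plus the kernel obtained from $\Psi$ by replacing each monomial $\|v\|^{2e_0}m_{e_1}\cdots m_{e_l}$ with
\begin{equation}\label{eq:mono}
\pE\Big[\|v\|^{2e_0}\prod_{j=1}^l(v^\top z_{i_j})^{e_j}\Big].
\end{equation}
Here $l\le D$, $1\le e_j\le D-1$ for $j\ge1$, and $2e_0+e_1+\dots+e_l=D$.

By construction, $r^{\otimes D}(b)-r(a)$ equals $\pE[\Phi-M_D]$ evaluated at $r$. This is nonnegative if $r$ has a certificate with slack $0$. For $r=q$ we have $q(a)=\pE[M_D+W]$, so \eqref{eq:dual} gives $q^{\otimes D}(b)<(1-\delta)q(a)$.

\emph{The norm bounds.}
It remains to show that $\|b\|_r\le K\,r(a)$ for every distribution $r$. This gives both norm bounds in Definition~\ref{def:checker}. Together with the strict inequality above, it also forces $q(a)>0$.

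For even $D$, the form $\frac1D\sum_{j=1}^Dy_j^D-\prod_{j=1}^Dy_j$ is a sum of squares \cite{Hur91}. Let $f_1,\dots,f_D$ be linear forms in $v$, and substitute $y_j=\pm f_j/c_j$ with $c_j\downarrow(\pE f_j^D)^{1/D}$. This yields
\[
\Big|\pE\prod_jf_j\Big|\le\prod_j(\pE f_j^D)^{1/D}.
\]
Write $\|v\|^{2e_0}$ as a constant times $\E(v^\top\xi)^{2e_0}$, where $\xi\sim N(0,I)$. The last inequality and Jensen's inequality bound \eqref{eq:mono} in absolute value by $C_D\,\nu^{2e_0/D}\prod_ja(i_j)^{e_j/D}$.

Since $se_j/D\le1$, Jensen's inequality gives $r(a^{se_j/D})\le r(a)^{se_j/D}$. Also $\nu\le r(a)$. So \eqref{eq:mono} has norm at most $C_D\,r(a)$. Summing over the monomials of $\Psi$ completes the proof.
\end{proof}

\section{Proof for Section 4}

\subsection{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

Let $\tau'=\tau/\ell$ and $\beta=\tau'\delta/4$.

\begin{lemma}\label{lem:filter}
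Let $q$ be a distribution with positive entries. With at most $n$ calls to a checker, one can either find an accepted distribution within total variation $\tau'$ of $q$, or sample a $(\beta,\rho/2)$-weak quasi-gradient at $q$.
\end{lemma}

\begin{proof}
Start with $w=q$. At step $t$, call the checker on $q^{(t)}=w/|w|$, and return $q^{(t)}$ if it is accepted. Otherwise scale the test so that $q^{(t)}(a_t)=1$, and set
\[
\eta_t=\min\Big(\frac1{\max_{i:w_i>0}a_t(i)},\ \tau'-\sum_{t'<t}\eta_{t'}\Big),\qquad w\leftarrow w\,(1-\eta_ta_t).
\]
Stop when $\sum_t\eta_t=\tau'$. Each step multiplies $|w|$ by $1-\eta_t$, so $|w|\ge1-\tau'$ throughout. Both $q$ and $q^{(t)}$ dominate the current $w$, so $\TV(q,q^{(t)})\le\tau'$. Every step but the last removes a point from the support, so there are at most $n$ steps.

Suppose nothing was accepted. Let $r$ be the final $w$, and define $A$ and $B$ with the weights $\lambda_t=\eta_t/\tau'$. Return $g_0=1-r/q$ or $\mathsf{Guess}(q,B)$, each with probability $1/2$.

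We have $q(g_0)=1-|r|\ge\tau'-\tau'^2/2$ and $g_0\le\tau'A$. Let $p\in\Del$ be good. If $p(A)\le1-\delta/2$, then $q(g_0)-p(g_0)\ge\tau'(\delta-\tau')/2\ge\beta$. Otherwise Theorem~\ref{thm:witness} applies, and $2\tau\ge\beta$.
\end{proof}

Start with every $q_j$ uniform. In each round, solve the linear program
\[
\min_{p'\in\mathcal K}\sum_j\TV(q_j,p_j')=\max_{g_1,\dots,g_\ell\in[0,1]^n}\ \min_{p'\in\mathcal K}\sum_j\big(q_j(g_j)-p_j'(g_j)\big).
\]
If the value exceeds $\delta/2$, pick $j$ uniformly and let $g=g_j$ from the maximizer. With probability at least $1/\ell$, we have $q_j(g)-p_j(g)\ge\delta/2\ell\ge\beta$.

Otherwise apply Lemma~\ref{lem:filter} to each $q_j$. If all $\ell$ applications return accepted distributions, output them. Their distance to $\mathcal K$ is at most $\delta/2+\ell\tau'\le\delta$. If not, we obtain a weak quasi-gradient $g$ for some $j$.

In a round without output, replace $q_j$ by the normalization of $q_je^{-\beta g}$. By Lemma~\ref{lem:step}, this lowers $\sum_j\KL(p_j\|q_j)$ by at least $\beta^2/2$ with probability at least $\rho/2\ell$. The sum starts at no more than $\ell\log(1/\alpha)$. So a run of $T=\lfloor2\ell\beta^{-2}\log(1/\alpha)\rfloor+1$ rounds produces an output with probability at least $(\rho/2\ell)^T$. Repeating the run $\lceil5(2\ell/\rho)^T\rceil$ times proves the theorem. \qed

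\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $G\sim N(0,1)$. We use a classical consequence of the Chebyshev--Markov--Stieltjes inequalities \cite[Chapter 2]{Akh65}: a law on $\R$ that shares its first $j$ moments with $G$ is within Kolmogorov distance $O(j^{-1/2})$ of $G$. Choose an even $D\ge6$, with $D=O(1/\alpha^2)$, such that $D-1$ matching moments give distance at most $\alpha/200$.

\emph{A one-dimensional fact.}
There is $\eta=\eta(\alpha)\in(0,1]$ with the following property. Suppose that
\begin{equation}\label{eq:match}
\E Z^D\le\E G^D+1\quad\text{and}\quad|\E Z^j-\E G^j|\le\eta\ \text{ for all even }j<D.
\end{equation}
Then every interval of length at most $\alpha/100$ contains $Z$ with probability at most $\alpha/16$.

To see this, multiply $Z$ by a random sign. As $\eta\to0$, the resulting laws are tight, and by uniform integrability every weak limit shares its first $D-1$ moments with $G$. The Gaussian distribution function is continuous, so for small $\eta$ these laws are within Kolmogorov distance $\alpha/100$ of $G$. Such an interval then has probability at most $3\alpha/100$, and removing the sign at most doubles this.

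\emph{The first checker.}
Let $\eta'=\eta/(\E G^D+1)$. Consider the polynomials $P(z)=z^D$ and $P(z)=\eta'z^D\pm z^j$, for even $2\le j<D$. For $P=\sum_jc_jz^j$, we impose
\begin{equation}\label{eq:gaussineq}
\sum_jc_jM_jM_2^{(D-j)/2}\le(\E P(G)+\eta')\,M_2^{D/2}
\end{equation}
on the centered moments. After division by $c_D$, this has the form \eqref{eq:moment}, with $W=0$. Apply Theorem~\ref{thm:checkable} with a small $\delta=\delta(\alpha)\le1/4$. Then every standardized non-constant projection $Z$ of an accepted distribution satisfies \eqref{eq:match}. In particular, $\E Z^4\le4$.

\emph{The second checker.}
Once the first checker accepts $q$, let $z=X-\mu_q$. Check that
\[
(1-\delta)\Var_q(z^\top Uz)\le3\tr(U\Sigma_qU\Sigma_q)\quad\text{for all symmetric }U.
\]
This is an eigenvalue problem. If it fails for some $U$, let $Q=z^\top Uz-\tr(U\Sigma_q)$ and return
\[
a(i)=Q_i^2,\qquad b(i,j)=Q_iQ_j+3(z_i^\top Uz_j)^2 .
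\]

Suppose a distribution $r$ obeys $r((v^\top z)^4)\le H\,r((v^\top z)^2)^2$ for all $v$. Applying this in each argument, with Minkowski's inequality for the second, gives
\begin{equation}\label{eq:bnorm}
\|b\|_{L^2(r^{\otimes2})}\le r(a)+3H\,r^{\otimes2}\big((z_i^\top Uz_j)^2\big).
\end{equation}
For $r=q$ we have $H=4$, and $q^{\otimes2}(b)=3\tr(U\Sigma_qU\Sigma_q)<(1-\delta)q(a)$. So $q$ violates the test with $K=5$.

\emph{The clean distribution is good.}
Write the inliers as $\mu+\Sigma^{1/2}\xi_i$. Given $C_\alpha d^{O(D)}$ samples, Chebyshev's inequality shows that with probability $0.99$, all empirical moments of $\xi$ of order at most $D$ are accurate to within any prescribed $d^{-O(D)}/C'_\alpha$. We condition on this event.

Put $u=\Sigma^{1/2}v$. For $p_S$, the right side of \eqref{eq:gaussineq} minus the left side is $\eta'\|u\|^D+\langle E,u^{\otimes D}\rangle$ for a symmetric tensor $E$ with $\|E\|_F\le\eta'$. This is a positive semidefinite quadratic form in $u^{\otimes D/2}$, hence a sum of squares. So $p_S$ is good for the first checker.

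For the second, let $z=X-c$ for an arbitrary center $c$, and let $V=\E[zz^\top]$ under $N(\mu,\Sigma)$. Under this Gaussian,
\[
\Var(z^\top Uz)=2\tr(U\Sigma U\Sigma)+4(\mu-c)^\top U\Sigma U(\mu-c)\le2\tr(UVUV).
\]
On our event, $p_S(f^2)$ is within a factor $1\pm0.01$ of $\E f^2$ for every polynomial $f$ of degree at most two. Hence $\Var_{p_S}(Q)\le3\,p_S^{\otimes2}((z_i^\top Uz_j)^2)$, which says that $p_S(a)\le p_S^{\otimes2}(b)$. The centered projections of $p_S$ have kurtosis at most $4$, so $H=32$ works for every center $c$. By \eqref{eq:bnorm}, $p_S$ satisfies the test with $K=33$.

\emph{Identifiability.}
Let $q,q'$ be accepted distributions with overlap at least $\alpha/4$. Let $\sigma,\sigma'$ be their standard deviations in a direction $v$. By Chebyshev's inequality, an interval of length $2\sigma'\sqrt{8/\alpha}$ holds all but $\alpha/8$ of the projection of $q'$. It therefore holds at least $\alpha/8$ of the projection of $q$. By the one-dimensional fact, its length is at least $\alpha\sigma/100$. Thus $\Sigma_q\preceq O(\alpha^{-3})\Sigma_{q'}$, and symmetrically.

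Next, compare both $q$ and $q'$ with the normalization of $\min(q,q')$. By Cauchy--Schwarz, every $f$ satisfies
\[
|q(f)-q'(f)|\le\sqrt{4/\alpha}\,\big(\sqrt{\Var_qf}+\sqrt{\Var_{q'}f}\,\big).
\]
Let $h=\mu_{q'}-\mu_q$. Taking $f$ linear gives $hh^\top\preceq(2/\alpha)^{O(1)}\Sigma_q$.

Now take $f=(X-\mu_q)^\top U(X-\mu_q)$ with $\|\Sigma_q^{1/2}U\Sigma_q^{1/2}\|_F\le1$. Then $q'(f)-q(f)=\tr(U(\Sigma_{q'}-\Sigma_q))+h^\top Uh$. The second checker gives
\[
\sqrt{\Var_qf}\le2,\qquad
\sqrt{\Var_{q'}f}\le2\|\Sigma_{q'}^{1/2}U\Sigma_{q'}^{1/2}\|_F+2\|\Sigma_{q'}^{1/2}Uh\|.
\]
By the bounds already proved, the last quantity and $|h^\top Uh|$ are both $(2/\alpha)^{O(1)}$. So the parameters of $q$ and $q'$ are related as in \eqref{eq:close}.

\emph{Conclusion.}
Output the means and covariances of the list in Corollary~\ref{cor:modulus}. By its proof, with probability $0.99$ there is an accepted distribution that has overlap at least $\alpha/4$ both with $p_S$ and with a member of the list. The parameters of $p_S$ satisfy \eqref{eq:close} with $\Gamma=2$. Composing these three relations increases $\Gamma$ only polynomially, which proves the theorem. \qed

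\end{document}
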